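# Minimax rates, up to logarithms, for minimizing the CPT-value of convex losses under smooth non-concave weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of the cumulative prospect theory (CPT) value of a random convex Lipschitz loss over the unit ball of $\mathbb R^d$, given $n$ samples. We determine the minimax excess risk at constant confidence for all $n$ and $d$, up to powers of $\log n$. The utilities must have derivatives bounded above and away from zero. The lower bound requires weight functions that cannot be split into two concave pieces, which includes all smooth non-concave weights. Losses may be bounded or, under an integrability condition on the weights, heavy-tailed.

The rate is an explicit modulus of the weight functions, and the dimension can enter it through a fractional power. For bounded losses, accuracy $\epsilon$ and $D=\min\{d,\epsilon^{-2}\}$, the sample complexity is about $D^{0.82}/\epsilon^2$ for the weights of Tversky and Kahneman. It is $\sqrt D/\epsilon^2$, up to logarithms, for every non-coherent spectral risk measure with a continuous positive spectrum.

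## 1 Introduction

Risk is usually estimated in order to choose between decisions. Prashanth and Bhat (2022) gave a unified treatment of the estimation step. Their Type 1 risk measures are Hölder continuous in the Wasserstein distance, and include spectral risk measures (SRM) with bounded spectra and utility-based shortfall risk (UBSR). Their Type 2 measures include the CPT-value, rank-dependent expected utility (RDEU) and distorted risk measures (DRM). They apply their bounds to the choice among finitely many decisions, and leave Type 2 concentration under heavy tails open.

For a $d$-dimensional set of decisions, a union bound over a net multiplies the sample size by about $d$. For the mean or the conditional value-at-risk (CVaR) of a bounded convex loss, stochastic approximation avoids this factor. The CPT-value of a convex loss, however, need not be convex in the decision. This paper determines what the dimension costs in that case.

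Our results for convex Lipschitz losses on the unit ball are as follows.

1. We introduce a modulus $\omega(n,d)$, defined by a maximization over four real numbers. It equals the minimax excess risk of CPT, RDEU, DRM and SRM up to logarithms (Theorems 3 and 4). The utilities must have derivatives bounded above and away from zero, and heavy tails require the integrability condition (A1). The lower bound also requires (A2), which holds for smooth non-concave weights.

2. Suppose such weights have slope comparable to $[s(1-s)]^{\alpha-1}$ with $\alpha\le1$, the losses have tail index $\beta$, and $\theta=\alpha-1/\beta>0$. With $D=\min\{d,\epsilon^{-2}\}$, the sample complexity is, up to logarithms,
$$D^{1/(2\theta)}\epsilon^{-2}\ \text{ if }\theta\ge\tfrac12,\qquad D\,\epsilon^{-1/\theta}\ \text{ if }\theta\le\tfrac12 .$$
Every exponent of the dimension between $1/2$ and $1$ therefore occurs.

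3. Minimizing the empirical risk estimate attains the minimax rate, up to logarithms, when $d$ is smaller than $\epsilon^{-2}$ by a polylogarithmic factor. For bounded losses, the same rule needs only $\tilde O(\sqrt d/\epsilon^2+d/\epsilon)$ samples for every Wasserstein-Lipschitz risk measure that is strongly monotone in the sense of (A3) (Theorem 6).

**Table 1.** Sample complexity up to logarithms, with rounded exponents. The third column combines the bounded-support bounds of Prashanth and Bhat (2022) with a net.

| Risk measure | Losses | Union bound | This paper (upper and lower) |
|---|---|---|---|
| Non-coherent SRM, continuous positive spectrum | bounded | $d/\epsilon^2$ | $D^{1/2}/\epsilon^2$ |
| Same | $\beta=4$ | | $D^{2/3}/\epsilon^2$ |
| CPT, Tversky–Kahneman weights | bounded | $d/\epsilon^{3.28}$ | $D^{0.82}/\epsilon^2$ |
| Same | $\beta=4$ | | $D/\epsilon^{2.78}$ |

*Related work.* Khim et al. (2020) and Leqi et al. (2022) analyze learning under general risk measures through uniform convergence. For convex losses, uniform convergence requires order $d/\epsilon^2$ samples even for the mean (Feldman, 2016), so it cannot give the fractional powers above. Convex objectives such as CVaR and other optimized certainty equivalents can be minimized by stochastic gradient methods (Nemirovski et al., 2009; Gupte et al., 2026).

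The closest work concerns the mean. Shalev-Shwartz et al. (2009) and Feldman (2016) showed that empirical minimizers can overfit, and Carmon et al. (2023) proved that they need $\tilde O(d/\epsilon+1/\epsilon^2)$ samples. We borrow from Carmon et al. the observation that a bounded non-negative difference with small mean has small variance. From Feldman we borrow the placement of independent random bumps on exponentially many spherical caps.

Lemma 1 combines the perceptron argument (Novikoff, 1962) with sample compression (Littlestone and Warmuth, 1986). Selecting from the resulting list follows the pattern of Hopkins et al. (2022). Describing rates by a Hellinger modulus goes back to Donoho and Liu (1991). Our modulus couples the Hellinger distance with the number of decisions that a non-concave weight can keep nearly optimal at once.

Section 2 sets up the problem, and Section 3 defines the decision rules and the modulus. Sections 4 and 5 state the bounds. Section 6 contains the proofs, and Section 7 concludes.

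## 2 Losses and risk measures

### 2.1 Convex losses

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. A *loss* is a convex Lipschitz function $f:\mathbb B\to\mathbb R$. Its *envelope* is
$$G=G(f)=\max\{1,\ \sup|f|,\ \mathrm{Lip}(f)\}.$$
For $\beta\in(1,\infty)$, let $\mathcal P_{d,\beta}$ be the set of laws $P$ of a random loss with $P(G>t)\le t^{-\beta}$ for all $t\ge1$. The class $\mathcal P_{d,\infty}$ of bounded losses consists of the laws with $G=1$ almost surely.

Given a risk measure $\rho$, put $R(x)=\rho(f(x))$. Let $x^*$ minimize $R$, and write $R^*=R(x^*)$ and $\Delta(x)=R(x)-R^*$. A *rule* observes i.i.d. losses $f_1,\dots,f_n$ and returns $\hat x\in\mathbb B$, possibly at random. The minimax excess risk is
$$\varepsilon_{n,d}=\inf\{\epsilon>0:\ \text{some rule has }\Pr(\Delta(\hat x)>\epsilon)\le\tfrac14\text{ for all }P\in\mathcal P_{d,\beta}\}.$$
Positive constants $c,C,C_0,\dots$ depend only on $\rho$ and $\beta$.

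### 2.2 The CPT-value

Let $u:\mathbb R\to\mathbb R$ be continuous, with $u(0)=0$, and differentiable away from $0$, with $0<k\le u'\le K$. Let $w_+,w_-:[0,1]\to[0,1]$ be continuous, non-decreasing and onto. With $S_X(t)=\Pr(X>t)$, define
$$\rho(X)=\int_0^\infty w_+(S_X(t))\,u'(t)\,dt-\int_{-\infty}^0\bigl[1-w_-(S_X(t))\bigr]u'(t)\,dt. \tag{1}$$

This is the CPT-value of Prashanth and Bhat (2022), with $u=u^+-u^-$, $w_+=w^+$ and $w_-(s)=1-w^-(1-s)$. RDEU is the case $w_+=w_-$. A DRM has in addition $u(t)=t$. An SRM with a spectrum $\phi$ of integral one is the DRM with weight $\int_{1-s}^1\phi$.

We use two assumptions.

**(A1)** If $\beta<\infty$, then $w_\pm$ are absolutely continuous, with $w_\pm'\in L^{b/(b-1)}[0,1]$ for some $b\in(1,\beta)$. If $\beta=\infty$, nothing is required, and we put $b=\infty$.

**(A2)** For each $w\in\{w_+,w_-\}$, there is no $z\in[0,1]$ such that $w$ is concave on both $[0,z]$ and $[z,1]$.

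Weights that are differentiable on $(0,1)$ and not concave satisfy (A2), because two concave pieces joined differentiably form a concave function.

## 3 Decision rules and the modulus

### 3.1 Two rules

Let $P_n$ be the empirical law of the sample, and let $R_n(x)$ be the risk of $f(x)$ under $P_n$. The *plug-in rule* returns any minimizer of $R_n$ over $\mathbb B$.

The second rule restricts the search to a finite list. Write $\gamma_j=2^{-j}$. Given losses $f_1,\dots,f_N$, let $g_i(x)$ be a measurably chosen subgradient of $f_i$ at $x$, of norm at most $G(f_i)$. Let $\mathcal L_j$ be the set of points reached from $0$ by at most $4^j$ updates of the form
$$x\mapsto \Pi_{\mathbb B}\bigl(x-\gamma_j\,g_i(x)/G(f_i)\bigr),\qquad i\in\{1,\dots,N\},$$
where $\Pi$ denotes projection. Then $|\mathcal L_j|\le(N+1)^{4^j}$. The *list rule* builds such a list from half of the sample, and minimizes over it the empirical risk of the other half.

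**Lemma 1.** *Fix $y\in\mathbb B$, $\eta>0$ and $N\ge4^j$. With probability at least $1-(N+1)^{4^j}\exp(-\eta(N-4^j))$, some $x\in\mathcal L_j$ satisfies $P(f(x)>f(y)+\gamma_jG)\le\eta$.*

*Proof.* See Section 6.1.

### 3.2 The modulus

For $h\ge1$, the *window* of sign $+$ is $[0,h^{-\beta}]$, and that of sign $-$ is $[1-h^{-\beta},1]$. If $\beta=\infty$, only $h=1$ is allowed, and both windows are $[0,1]$.

A *configuration* $(\pm,h,p,q,r)$ consists of a sign, a height $h$, and numbers $p\le q\le r$ in the corresponding window. With $w=w_\pm$, set
$$e=h[w(r)-w(q)],\qquad a=h[w(r)-w(p)],$$
$$H=H(p,q,r)=\bigl(\sqrt{r-p}-\sqrt{q-p}\bigr)+\bigl(\sqrt{1-q}-\sqrt{1-r}\bigr).$$
The modulus is
$$\omega(n,d)=\sup\bigl\{e:\ H\cdot\max\{a,\ d^{-1/2}\}\le n^{-1/2}\bigr\}. \tag{2}$$
Configurations that satisfy the constraint are called *admissible*.

To interpret (2), suppose a reference decision suffers an extra loss of order $h$ with probability $p$. Many competing decisions raise this probability to $r$, but one of them raises it only to $q$. Finding that one is worth $e$, and each sample carries information of order $H^2$ about it. A non-concave weight can offset the extra risk $a$ for $\exp(c\min\{d,a^{-2}\})$ competitors at once. The constraint says that $n$ samples are too few to search among them.

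**Lemma 2.** *Assume (A1).*

*(a) The measure (1) is monotone, and $|\rho(X)-\rho(Y)|\le C\|X-Y\|_b$.*

*(b) Every configuration has $a\le C_0$, where $C_0\ge1$.*

*(c) If $q<r$ and $\mu=\min\{r-p,1-q\}$, then $\mu\ge r-q$ and $\frac{r-q}{2\sqrt\mu}\le H\le\frac{2(r-q)}{\sqrt\mu}$.*

*(d) Every configuration satisfies $e\le\omega(n,d)\bigl(1+\sqrt n\,H\max\{a,d^{-1/2}\}\bigr)$.*

*Proof.* See Section 6.1.

## 4 Bounds for CPT, RDEU, DRM and SRM

Throughout this section $\rho$ has the form (1), $n\ge2$ and $d\ge1$.

**Theorem 3 (Upper bound).** *Under (A1),*
$$\varepsilon_{n,d}\le C\,\omega(n,d)\log^{5/2}n .$$
*The plug-in rule attains this bound whenever $\sqrt d\,\omega(n,d)\le c\log^{-3/2}n$.*

*Proof.* See Section 6.3.

**Theorem 4 (Lower bound).** *Under (A1) and (A2),*
$$\varepsilon_{n,d}\ge c\,\omega(n,d)/\log n .$$

*Proof.* See Section 6.4.

For weights of power type the modulus has a closed form. We write $\asymp$ for equality up to constant factors.

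**Corollary 5.** *Let $w_\pm$ be absolutely continuous, with $w_\pm'(s)\asymp[s(1-s)]^{\alpha_\pm-1}$ and $\alpha_\pm\in(0,1]$. Suppose that $\theta=\min\{\alpha_+,\alpha_-\}-1/\beta>0$. Then (A1) holds, and*
$$\omega(n,d)\asymp\begin{cases}\min\{d^{1/(4\theta)}n^{-1/2},\ n^{-\theta/(2\theta+1)}\},&\theta\ge1/2,\\[2pt] \min\{(d/n)^\theta,\ n^{-\theta/(2\theta+1)}\},&\theta\le1/2.\end{cases}$$
*If (A2) also holds, this is the minimax rate up to powers of $\log n$.*

*Proof.* See Section 6.5.

**Example 1.** Consider an SRM whose spectrum is continuous and positive on $[0,1]$. It has $\alpha_\pm=1$. It satisfies (A2) exactly when the spectrum fails to be non-decreasing, that is, when the measure is not coherent.

**Example 2.** Tversky and Kahneman (1992) use $w(s)=s^\alpha/(s^\alpha+(1-s)^\alpha)^{1/\alpha}$, with $\alpha=0.61$ for $w^+$ and $\alpha=0.69$ for $w^-$. With $y=s/(1-s)$, the derivative has the sign of $\alpha+y-(1-\alpha)y^\alpha$, which is positive for these values. It is asymptotic to $\alpha s^{\alpha-1}$ at $0$ and to $(1-s)^{\alpha-1}$ at $1$. Hence (A2) holds, and Corollary 5 applies with $\theta=0.61-1/\beta$ whenever this is positive.

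Assumption (A2) cannot be dropped. The mean of a bounded loss has $\theta=1$, yet stochastic approximation minimizes it at rate $n^{-1/2}$ in every dimension.

## 5 Bounds for risk measures of Type 1

The square-root dependence on the dimension extends beyond (1). Let $W_1$ denote the Wasserstein distance, and consider a law-invariant $\rho$ with the following property.

**(A3)** There are $L,L'>0$ such that, for bounded random variables, $|\rho(X)-\rho(Y)|\le L\,W_1(X,Y)$, and $\rho(Y)-\rho(X)\ge L'\,\mathbb E(Y-X)$ whenever $X\le Y$.

An SRM with a spectrum bounded above and away from zero satisfies (A3). So does UBSR when its utility $l$ has slopes in $[k,K]$. Its Lipschitz property is proved by Prashanth and Bhat (2022), and the identity $\mathbb E\,l(X-\rho(X))=\mathbb E\,l(Y-\rho(Y))$ gives $L'=k/K$.

**Theorem 6.** *Assume (A3), and let $P\in\mathcal P_{d,\infty}$ and $n\ge2$. With probability at least $3/4$, the plug-in rule satisfies*
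$$\Delta(\hat x)\le C\left(\frac{d^{1/4}\log^{3/2}n}{\sqrt n}+\frac{d\log^3n}{n}\right).$$

*Proof.* See Section 6.6.

Both terms are needed over this class, up to logarithms. By Example 1, no rule improves the first when $d\le n^{2/3}$, which is the range where it dominates. For $d\le n$, some plug-in minimizers incur the second even for the mean (Feldman, 2016).

## 6 Proofs

### 6.1 Proofs of the claims in Section 3

**Proof of Lemma 1.** Start at $0$. While some $i$ has $f_i(x)>f_i(y)+\gamma_jG(f_i)$, update with that $i$. Convexity gives $\langle g_i(x),x-y\rangle>\gamma_jG(f_i)$, so the update lowers $|x-y|^2$ by more than $\gamma_j^2$. The process stops within $4^j$ steps, at a point of $\mathcal L_j$ that violates none of the $N$ inequalities.

Now fix a sequence of at most $4^j$ indices, and condition on the losses it uses. If the resulting point has violation probability above $\eta$, the remaining losses all satisfy the inequality with probability at most $\exp(-\eta(N-4^j))$. A union bound over sequences completes the proof. ∎

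**Proof of Lemma 2.** (a) Monotonicity is clear. Let $Q_X(s)$ be the $(1-s)$-quantile of $X$. By Fubini's theorem,
$$|\rho(X)-\rho(Y)|\le K\sum_\pm\int_{\mathbb R}|w_\pm(S_X)-w_\pm(S_Y)|\,dt=K\sum_\pm\int_0^1|Q_X-Q_Y|\,dw_\pm .$$
If $b<\infty$, apply Hölder's inequality and $\|Q_X-Q_Y\|_b\le\|X-Y\|_b$. If $b=\infty$, use $|Q_X-Q_Y|\le\|X-Y\|_\infty$.

(b) This is clear for $\beta=\infty$. Otherwise Hölder's inequality shows that $w_\pm$ are Hölder continuous of order $1/b$, so $a\le Ch^{1-\beta/b}\le C$.

(c) Apply $\sqrt x-\sqrt y=(x-y)/(\sqrt x+\sqrt y)$ to both terms of $H$.

(d) We have $H=\varphi(r)-\varphi(q)$ for the continuous increasing function $\varphi(s)=\sqrt{s-p}-\sqrt{1-s}$. Cut $[q,r]$ into $1+\lfloor\sqrt nH\max\{a,d^{-1/2}\}\rfloor$ pieces with equal increments of $\varphi$, keeping the sign, $h$ and $p$. Passing to a piece does not increase $a$, so every piece is admissible. Their values of $e$ add up to the original one. ∎

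### 6.2 A concentration bound at each threshold

The next lemma does not involve the risk measure. It compares each decision with simpler decisions whose losses are almost smaller.

**Lemma 7.** *Fix $C_1\ge12$. For a sufficiently large $C_2$, the following holds for all large $n$, with $\Lambda=C_2\log^{3/2}n$. Let $J\ge0$, $4^J\le n$ and $1\le T\le n^{C_1}$. Let $\mathcal C\subset\mathbb B$ be non-random, with $\log|\mathcal C|\le C_14^J\log n$.*

*Each $y\in\mathcal C$ can be assigned non-random points $y_0,\dots,y_{J-1}\in\mathbb B$ such that $Y_j=f(y_j)-\gamma_jG$ satisfies $P(Y_j>f(y))\le1/n$, and such that the following is true. Put*
$$r=P(f(y)>t),\qquad \hat r=P_n(f(y)>t),\qquad v_j=P(Y_j\le t<f(y)).$$
*With probability at least $0.98$, for all $t\in[-T,T]$ outside a set of measure at most $1/n$, and for all $y\in\mathcal C$,*
$$|\hat r-r|\le\max\left\{\Lambda\sqrt{\frac{r\wedge(1-r)}n},\ \ \max_{j<J}\frac{\Lambda}{\gamma_j}\sqrt{\frac{v_j\wedge(1-r)}n},\ \ \frac{\Lambda^2}{\gamma_J^2n}\right\}. \tag{3}$$

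*Proof.* For $j<J$, apply Lemma 1 to an auxiliary sample of size $n^4$, with $\eta=1/n$. The failure probabilities, summed over $y\in\mathcal C$, total at most $\exp(Cn\log n-n^3+1)<1$. So there is a fixed set, of logarithmic size at most $C4^j\log n$, that contains a suitable $y_j$ for every $y\in\mathcal C$.

Fix $t$. Write $E_j=\{Y_j>t\}$ for $j<J$, $E_J=\{f(y)>t\}$, $v_J=0$ and $\nu=P_n-P$. As $y$ varies, the event $E_j$ and the pair $(E_j,E_{j+1})$ take at most $\exp(C4^j\log n)$ values. Let $\delta_j=C'4^j\log n/n$, with $C'$ large. By Bernstein's inequality and a union bound, with probability at least $1-1/(100nT)$, all $y$ and $j$ satisfy
$$|\nu(E_j)|\le\sqrt{\delta_j\,[P(E_j)\wedge P(E_j^c)]}+\delta_j,$$
$$|\nu(E_{j+1})-\nu(E_j)|\le\sqrt{\delta_j\,P(E_j\triangle E_{j+1})}+\delta_j\qquad(j<J).$$
By Fubini's theorem and Markov's inequality, with probability at least $0.98$ the thresholds where this fails have measure at most $1/n$.

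Consider any other threshold, and note that $P(E_j\triangle E_J)\le v_j+1/n$. Let $i$ be the least index such that $v_j\le1-r$ for all $j\ge i$. Telescoping from $i$ gives
$$|\nu(E_J)|\le|\nu(E_i)|+C\sum_{i\le j<J}\sqrt{\delta_j\,[v_j\wedge(1-r)]}+C\delta_J .$$
Moreover $P(E_i^c)\le1-r+v_i\le2(1-r)$.

If $i\ge1$, then $1-r=v_{i-1}\wedge(1-r)$ and $\delta_i=4\delta_{i-1}$. Thus $|\nu(E_i)|$ is bounded by terms of the same form, with index $i-1$. If $i=0$, then $P(E_0)\le r+1/n$, so $|\nu(E_0)|\le C\sqrt{\delta_0[r\wedge(1-r)]}+C\delta_0$. There are $O(\log n)$ terms, and (3) follows. ∎

### 6.3 Proof of Theorem 3

Write $\omega=\omega(n,d)$. Lemma 2(d), applied to $(+,1,0,0,1)$, gives $\omega\ge1/(3\sqrt n)$. It also gives $\omega(n,d)\le3\omega(n',d)$ for $n'\le4n$. We may therefore let the list rule use $2n$ samples.

Put $T=2$ if $\beta=\infty$. Otherwise let $T$ be a fixed power of $n$ with $T^{1-\beta/b}\le1/n$. Take $\Lambda\ge1$ from Lemma 7, and set $\bar\omega=3\Lambda\omega$.

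By Lemma 2(a), $R$ is $C$-Lipschitz, so $\Delta\le C$. We may thus assume that $n$ is large and $8\bar\omega\le1$. Let $J$ be the largest integer with
$$\gamma_J\ge\max\{d^{-1/2},\ 8\bar\omega\}.$$
Then $4^J\le n/64$. We shall show that $\Delta(\hat x)\le C\bar\omega\log n$.

**Step 1: windows.** Daniels (1945) showed that the empirical distribution function $\hat F$ of a uniform sample satisfies $\Pr(\sup_s\hat F(s)/s\ge x)=1/x$ for $x\ge1$. By the quantile transform, with probability at least $0.99$,
$$P_n(G\ge t)\le100\,P(G\ge t)\quad\text{for all }t.$$
We work on this event. On it, $R_n$ is also $C$-Lipschitz.

For $0<|t|\le T$, put $h_t=\max\{1,|t|/200\}$. Let $w_t$ be the weight, and $\mathcal W_t$ the window of height $h_t$, that correspond to the sign of $t$. Let $p_t=\min\mathcal W_t$.

Call a function $X$ of the loss *dominated* if $|X|\le2G$. When $h_t>1$, we have $P(2G\ge|t|)\le h_t^{-\beta}/100$. Hence, for dominated $X$, both $r=P(X>t)$ and $P_n(X>t)$ lie in $\mathcal W_t$, and
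$$r-p_t\ge r\wedge(1-r). \tag{4}$$
Under either $P$ or $P_n$, the thresholds $|t|>T$ contribute at most $C/n$ to (1). Indeed, the integrand vanishes there if $\beta=\infty$, and is at most $C|t|^{-\beta/b}$ otherwise. Finally, $\int_{-T}^Tdt/h_t\le C\log n$.

**Step 2: two consequences of the modulus.** Let $p\le q\le r$ lie in $\mathcal W_t$. Suppose that $H(p,q,r)\le2\Lambda/(\gamma\sqrt n)$ for some $\gamma\ge\gamma_J$. Since $\gamma\ge d^{-1/2}$, Lemma 2(d) gives
$$w_t(r)-w_t(q)\le\frac{\bar\omega}{h_t}+\frac{\bar\omega}{\gamma}\,[w_t(r)-w_t(p)]. \tag{5}$$

If $r-q\le\Lambda^2/(\gamma_J^2n)$, then Lemma 2(c) allows $p=q$ and $\gamma=\gamma_J$. As $\bar\omega/\gamma_J\le1/8$, we obtain $w_t(r)-w_t(q)\le2\bar\omega/h_t$. Integrating over $t$ shows that, for dominated $X$ and $Y$,
$$P(X\ne Y)\le\frac{\Lambda^2}{\gamma_J^2n}\quad\Longrightarrow\quad|\rho(X)-\rho(Y)|\le C\bar\omega\log n. \tag{6}$$

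**Step 3: no candidate is badly underestimated.** Let $\mathcal C$ be as in Lemma 7, and work on the event of that lemma. Fix $y\in\mathcal C$ and a threshold where (3) holds. Put
$$e(t)=[w_t(r)-w_t(\hat r)]^+,\qquad a_j(t)=w_t(r)-w_t(r-v_j).$$
Here $r-v_j=P(f(y)\wedge Y_j>t)$ lies in $\mathcal W_t$. Suppose that $\hat r<r$, and consider which term of (3) is largest.

- If it is the first, then (4) and Lemma 2(c) give $H(p_t,\hat r,r)\le2\Lambda/\sqrt n$. Now (5) with $\gamma=1$ and Lemma 2(b) give $e(t)\le C\bar\omega/h_t$.
- If it is the term with index $j$, take $p=(r-v_j)\wedge\hat r$. Then $H(p,\hat r,r)\le2\Lambda/(\gamma_j\sqrt n)$ and $w_t(r)-w_t(p)\le a_j(t)+e(t)$. So (5) gives $e(t)\le2\bar\omega/h_t+2\bar\omega a_j(t)/\gamma_j$.
- If it is the last, Step 2 gives $e(t)\le2\bar\omega/h_t$.

In every case,
$$e(t)\le\frac{C\bar\omega}{h_t}+2\bar\omega\sum_{j<J}\frac{a_j(t)}{\gamma_j}. \tag{7}$$

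The integral of $a_j$ is small because $y_j$ is itself a decision, and so has risk at least $R^*$. By (6) and Lemma 2(a),
$$\rho(f(y)\wedge Y_j)\ge\rho(Y_j)-C\bar\omega\log n\ge R^*-C\gamma_j-C\bar\omega\log n .$$
Therefore
$$\int_{-T}^Ta_j(t)u'(t)\,dt\le R(y)-\rho(f(y)\wedge Y_j)\le\Delta(y)+C\gamma_j+C\bar\omega\log n .$$
Integrate (7), using $\bar\omega\sum_{j<J}\gamma_j^{-1}\le1/8$ and $J\le C\log n$. The exceptional thresholds contribute at most $C/n$. Thus
$$R(y)-R_n(y)\le\tfrac14\Delta(y)+C\bar\omega\log n\qquad\text{for all }y\in\mathcal C. \tag{8}$$

**Step 4: a fixed decision is not badly overestimated.** Fix $x^\circ\in\mathbb B$, and apply Lemma 7 to $\{x^\circ\}$ with $J=0$. If $\hat r>r$, then by (4) the quantity $(\hat r-p_t)\wedge(1-r)$ is at least both $r\wedge(1-r)$ and $\hat r-r$. So (3) and Lemma 2(c) give $H(p_t,r,\hat r)\le2\Lambda/\sqrt n$. By (5), $w_t(\hat r)-w_t(r)\le C\bar\omega/h_t$. Hence, outside a further event of probability $0.02$,
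$$R_n(x^\circ)-R(x^\circ)\le C\bar\omega\log n. \tag{9}$$

**Step 5: choice of candidates.** Suppose first that $d^{-1/2}\ge8\bar\omega$. This is the condition stated for the plug-in rule. Then $d<4^{J+1}$, so a $1/n$-net $\mathcal C$ of $\mathbb B$ with at most $(3n)^d$ points meets the requirement of Lemma 7. Take $x^\circ=x^*$. A net point $y$ nearest to the plug-in minimizer has $R_n(y)\le R_n(x^*)+C/n$. By (8) and (9), $\Delta(y)\le C\bar\omega\log n$, and the same bound follows for the minimizer.

Otherwise $\gamma_J<16\bar\omega$. Let $\mathcal C=\mathcal L_J$ be built from $n$ additional samples, and condition on them. By Lemma 1, with probability at least $0.99$, some $x^\circ\in\mathcal C$ satisfies
$$P\bigl(f(x^\circ)>f(x^*)+\gamma_JG\bigr)\le C4^J\log n/n\le\Lambda^2/(\gamma_J^2n).$$
Apply (6) to $f(x^\circ)$ and $f(x^\circ)\wedge(f(x^*)+\gamma_JG)$, and then use Lemma 2(a). This gives $\Delta(x^\circ)\le C\bar\omega\log n$. The list rule has $R_n(\hat x)\le R_n(x^\circ)$, so (8) and (9) give the same bound for $\hat x$.

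The failure probabilities total at most $0.06$. ∎

### 6.4 Proof of Theorem 4

**Step 1: reducing the configuration.** Take an admissible configuration with $e\ge\omega(n,d)/2$, and let $w$ be its weight.

Let $z_0$ be the largest number such that $w$ is concave on $[0,z_0]$. By (A2) and continuity, for small $\delta>0$, $w$ is concave on neither $[0,z_0+\delta]$ nor $[z_0+2\delta,1]$. A continuous midpoint-concave function is concave. So there are fixed numbers $0<l_1<l_1'<z<l_2<l_2'<1$ with
$$w(l_i)+w(l_i')>2w\bigl((l_i+l_i')/2\bigr),\qquad i=1,2. \tag{10}$$

Let $\eta$ be a small constant, chosen in Step 6. Cut $[q,r]$ at $z$, at the points $1-2^{-i}$ for $1\le i\le\lceil\log_2(8n)\rceil$, and at the points that divide it into $\lceil1/\eta\rceil$ parts of equal $H$. Keep the piece with the largest $e$, and call it $[q,r]$ again. Then:

- $e\ge c\,\omega(n,d)/\log n$ and $nH^2\le\eta^2\min\{d,a^{-2}\}$;
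- either $r\le z$ or $q\ge z$;
- either $1-q\le2(1-r)$ or $r-q\le1/(8n)$.

Fix $h_0\ge2$ with $2/h_0<\min\{l_1,1-l_1'\}$. Define a height $\bar h$ and disjoint intervals $I$ and $Q=(\underline p,\bar p]$ as follows.

| Case | $\bar h$ | $I$ | $Q$ |
|---|---|---|---|
| $h\le h_0$, $r\le z$ | $1$ | $(l_2,l_2']$ | $(p,l_2]$ |
| $h\le h_0$, $q\ge z$ | $1$ | $(l_1,l_1']$ | $(p\vee l_1',1]$ |
| $h>h_0$, sign $+$ | $h/2$ | $(l_1,l_1']$ | $(p,2r]$ |
| $h>h_0$, sign $-$ | $h/2$ | $(l_1,l_1']$ | $(p,1]$ |

In each case $p\le\underline p\le q<r\le\bar p$ and $h/h_0\le\bar h\le h$. Unless $r-q\le1/(8n)$, both $r-\underline p$ and $\bar p-r$ are at least $c\min\{r-p,1-q\}$. Lemma 2(c) then gives
$$(r-q)^2\left[\frac1{r-\underline p}+\frac1{\bar p-r}\right]\le CH^2. \tag{11}$$

**Step 2: geometry.** Let $m=\max\{1,\lfloor\min\{d,a^{-2}\}\rfloor\}$. Then $a\le C_0/\sqrt m$ and $nH^2\le2\eta^2m$.

By the bound of Varshamov (1957) for linear codes, $\{\pm1\}^m$ has a multiplicative subgroup with $M\ge\max\{2,\exp(cm)\}$ elements and pairwise Hamming distances at least $m/4$. For small $m$, the two constant vectors suffice. Divide the subgroup by $\sqrt m$ to obtain a set $V$ of unit vectors in $\mathbb R^m\subset\mathbb R^d$, with pairwise inner products at most $1/2$.

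Put $\mathcal K=\operatorname{conv}V$ and $\psi_v(x)=(\langle v,x\rangle-7/8)^+$. The caps $\{x\in\mathbb B:\psi_v(x)>0\}$ are disjoint, since $|v+v'|\le\sqrt3<7/4$ for $v\ne v'$. Also,
$$|x|^2\le\max_{v\in V}\langle v,x\rangle\qquad\text{for }x\in\mathcal K. \tag{12}$$

**Step 3: the losses.** Let $U$ be uniform on $(0,1]$, and let $A$ be the following non-increasing step function of $U$. On $I$ it equals $t_0=\pm1/2$, with the sign of the configuration. It falls by $1/10$ at each endpoint of $I$ and by $\bar h/10$ at each endpoint of $Q$, where coinciding jumps are added. It is constant between these points. Denote its value on $Q$ by $t_1$.

Let $\bar G=\bar h$ on $\{U\le\bar p\}$ for sign $+$, and on $\{U>\underline p\}$ for sign $-$. Let $\bar G=1$ elsewhere. Then $|A|\le0.8\,\bar G$. If $\bar h>1$, then $\Pr(\bar G>1)\le2h^{-\beta}\le\bar h^{-\beta}$.

Let $\iota$ be uniform on $\{1,\dots,m\}$, and let $\zeta$ be a symmetric variable in $[-1,1]$, chosen in Step 4. These two are independent of each other and of everything else.

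Let $\xi_v$, $v\in V$, vanish when $U\notin Q$. Given $U\in Q$, they are independent Bernoulli variables. Under the null law $P_0$, all have parameter $(r-\underline p)/|Q|$. Under $P_{v^*}$, the parameter of the single vertex $v^*$ is changed to $(q-\underline p)/|Q|$.

For constants $0<\kappa\le\lambda\le1/100$, define
$$f(x)=A+\lambda\zeta x_\iota\mathbf 1_{\{U\in I\}}+\kappa\bar h\sum_{v\in V}\xi_v\psi_v(x)+2\lambda\bar G\operatorname{dist}(x,\mathcal K).$$
On $\mathbb B$ the sum equals $\max_v\xi_v\psi_v$, so it is $1$-Lipschitz. Thus $f$ is convex with envelope at most $\bar G$, and its law belongs to $\mathcal P_{d,\beta}$. The first three terms are together $2\lambda\bar G$-Lipschitz, so $f(\Pi_{\mathcal K}x)\le f(x)$. We may therefore assume that the rule returns a point of $\mathcal K$.

For $x\in\mathcal K$, the second term changes the survival function of $A$ only within $\lambda$ of $t_0$. The third changes it only on $[t_1,t_1+\kappa\bar h/8]$. These ranges are disjoint and have the sign of the configuration. Hence, under $P_{v^*}$,
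$$R(x)=\rho(A)-\Gamma(x)+\sum_v\bigl[u(t_1+\kappa\bar h\psi_v(x))-u(t_1)\bigr]\bigl[w(r_v)-w(\underline p)\bigr]. \tag{13}$$
Here $r_{v^*}=q$, $r_v=r$ for $v\ne v^*$, and
$$\Gamma(x)=\rho(A)-\rho\bigl(A+\lambda\zeta x_\iota\mathbf 1_{\{U\in I\}}\bigr).$$
Since $\zeta$ is symmetric, $\Gamma$ is invariant under sign changes of coordinates. In particular, it takes a single value $\Gamma_V$ on $V$.

**Step 4: the noise favors the vertices.** Put $\sigma=\lambda/\sqrt m$. Let $g(\tau)$ be the supremum of $\rho(A)-\rho(A+\sigma\zeta\mathbf 1_{\{U\in I\}})$ over symmetric $\zeta$, independent of $U$, with $|\zeta|\le1$ and $\mathbb E\zeta^2\le\tau$.

Write $I=(l,l']$, with midpoint $\bar l$. Taking $\zeta=\pm1$ gives
$$g(1)\ge[u(t_0)-u(t_0-\sigma)][w(l')-w(\bar l)]-[u(t_0+\sigma)-u(t_0)][w(\bar l)-w(l)].$$
By (10) and differentiability of $u$ at $t_0$, we have $g(1)\ge c_1\sigma$ once $\lambda$ is a small enough constant.

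For general $\zeta$, the survival function can drop only at thresholds $t_0-\sigma s$ with $0<s\le1$. There it drops by at most $\tau/s^2$. With $\operatorname{osc}_w$ denoting the modulus of continuity of $w$,
$$g(\tau)\le K\sigma\int_0^1\operatorname{osc}_w(\tau/s^2)\,ds .$$
By dominated convergence, $g((15/16)^N)\le c_1\sigma/2$ for a constant integer $N$. So some $\tau\le1$ has $g(\tau)-g(15\tau/16)\ge c_1\sigma/(2N)$. Choose $\zeta$ to attain $g(\tau)$ within $c_2\sigma$, where $c_2=c_1/(4N)$.

For $x\in\mathcal K$, the variable $\zeta\sqrt m\,x_\iota$ is symmetric, lies in $[-1,1]$, and has second moment $|x|^2\mathbb E\zeta^2$. For $x\in V$ it has the law of $\zeta$. Consequently,
$$\Gamma(x)\le\Gamma_V-c_2\sigma\qquad\text{if }x\in\mathcal K\text{ and }|x|^2\le15/16. \tag{14}$$

**Step 5: a good decision reveals $v^*$.** By (13), $R(v^*)\le\rho(A)-\Gamma_V+K\kappa a/8$. Since $a\le C_0\sigma/\lambda$, we can fix $\kappa$ so that the last term is at most $c_2\sigma/2$. Let $x\in\mathcal K$ lie outside the cap of $v^*$.

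Suppose first that $\langle v,x\rangle\le15/16$ for all $v$. Then (12), (13) and (14) give $R(x)-R(v^*)\ge c_2\sigma/2\ge ca\ge ce$.

Otherwise $\psi_v(x)>1/16$ for some $v\ne v^*$. The sign change that takes $v$ to $v^*$ permutes $V$. It maps $x$ to a point $x'\in\mathcal K$ with $\Gamma(x')=\Gamma(x)$ and $\psi_{v^*}(x')=\psi_v(x)$. By (13),
$$R(x)-R(x')\ge\frac{k\kappa\bar h}{16}\,[w(r)-w(q)]\ge ce .$$
Thus $\Delta(x)\ge c_3e$ at every point of $\mathcal K$ outside the cap of $v^*$.

**Step 6: $v^*$ cannot be found.** Suppose a rule has $\Delta(\hat x)<c_3e$ with probability at least $3/4$ under every $P_v$. Then, under $P_v$, it returns a point in the cap of $v$ with probability at least $3/4$. Since the caps are disjoint, this event has probability at most $1/M$ under $P_0$ for some $v$.

If $r-q\le1/(8n)$, the two sample laws are within $1/8$ in total variation. This is a contradiction, because $M\ge2$.

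Otherwise, bound the Kullback–Leibler divergence between the two Bernoulli laws by their $\chi^2$-divergence. Together with (11), this gives
$$\mathrm{KL}(P_v^n\,\|\,P_0^n)\le CnH^2\le2C\eta^2m .$$
By data processing, the left side is at least the divergence of Bernoulli$(3/4)$ from Bernoulli$(1/M)$. For $M\ge2$, that divergence is at least $\frac16\log M\ge cm$. The constants here do not depend on $\eta$, so a small $\eta$ gives a contradiction.

Hence $\varepsilon_{n,d}\ge c_3e\ge c\,\omega(n,d)/\log n$. ∎

### 6.5 Proof of Corollary 5

Let $\alpha=\min\{\alpha_+,\alpha_-\}$. Assumption (A1) holds with any $b\in(1/\alpha,\beta)$ when $\beta<\infty$.

*Upper bound on $\omega$.* Take a configuration with $q<r$, and let $\mu$ be as in Lemma 2(c). Put $a'=h[w(r)-w(r-\mu)]$, so that $e\le a'\le a$.

We claim that the average slope of $w$ on $[q,r]$ is at most $C$ times its average slope on $[r-\mu,r]$. Write $w'(s)\asymp s^{\alpha_\pm-1}+(1-s)^{\alpha_\pm-1}$. The claim holds for the first term because it is non-increasing. The second term has average at most $(1-q)^{\alpha_\pm-1}/\alpha_\pm$ on $[q,r]$, and is at least $[2(1-q)]^{\alpha_\pm-1}$ on $[r-\mu,r]$. This proves the claim, which says that $e/(r-q)\le Ca'/\mu$.

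The window constraint gives $h\le\mu^{-1/\beta}$, and $w$ is Hölder continuous of order $\alpha$. Hence $a'\le C\mu^\theta$. Lemma 2(c) now yields
$$H\ge c\,e\sqrt\mu/a'\ge c\,e\,(a')^{1/(2\theta)-1}.$$
An admissible configuration therefore satisfies
$$e\,(a')^{1/(2\theta)-1}\max\{a',d^{-1/2}\}\le Cn^{-1/2}.$$
The left side is always at least $e^{1+1/(2\theta)}$. It is at least $e\,d^{-1/(4\theta)}$ if $\theta\ge1/2$, and at least $e^{1/(2\theta)}d^{-1/2}$ if $\theta\le1/2$. These inequalities give the upper bounds.

*Lower bound on $\omega$.* For $s\in(0,1]$, use $(+,s^{-1/\beta},0,0,s)$ if $\alpha=\alpha_+$, and $(-,s^{-1/\beta},1-s,1-s,1)$ otherwise. Then $e=a\asymp s^\theta$ and $H\le2\sqrt s$. By Lemma 2(d),
$$\omega(n,d)\ge\frac{c\,s^\theta}{1+\sqrt{ns}\,\max\{s^\theta,d^{-1/2}\}} .$$
If $d\ge n^{2\theta/(2\theta+1)}$, take $s=n^{-1/(2\theta+1)}$. Otherwise take $s=d^{-1/(2\theta)}$ when $\theta\ge1/2$, and $s=d/n$ when $\theta\le1/2$. This gives the matching lower bounds. The last assertion of the corollary follows from Theorems 3 and 4. ∎

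### 6.6 Proof of Theorem 6

Both $R$ and $R_n$ are $L$-Lipschitz, so we may assume that $n$ is large and $d\le n$. Choose $J$ with $4^J\le d<4^{J+1}$. Apply Lemma 7, with $T=1$, to a $1/n$-net $\mathcal C$ of at most $(3n)^d$ points.

For $y\in\mathcal C$, the variable $f(y)\wedge Y_j$ is within $\gamma_j+2/n$ of $f(y_j)$ in $L^1$. Hence (A3) gives
$$L'\int v_j\,dt=L'\,\mathbb E[f(y)-f(y)\wedge Y_j]\le R(y)-\rho(f(y)\wedge Y_j)\le\Delta(y)+C\gamma_j .$$
The Wasserstein distance between the true and empirical laws of $f(y)$ is $\int_{-1}^1|\hat r-r|\,dt$. Integrating (3) and using the Cauchy–Schwarz inequality,
$$R(y)-R_n(y)\le\frac{C\Lambda}{\sqrt n}\left(1+\sum_{j<J}\frac{\sqrt{\Delta(y)+\gamma_j}}{\gamma_j}\right)+\frac{C\Lambda^2d}n\le\frac{\Delta(y)}2+\frac{C\Lambda d^{1/4}}{\sqrt n}+\frac{C\Lambda^2d}n .$$

At the fixed point $x^*$, the expected Wasserstein distance is at most $n^{-1/2}$. So $R_n(x^*)\le R^*+10L/\sqrt n$ with probability at least $0.9$. Applying the two bounds to a net point nearest to the plug-in minimizer completes the proof. ∎

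## 7 Conclusions

Under (A1) and (A2), one modulus gives the minimax rate, up to logarithms, for minimizing the CPT-value of convex losses in every dimension. It shows how the shape of the weights and the tails of the losses determine the exponents of both the dimension and the accuracy.

Several limitations remain. The upper and lower bounds differ by a factor of $\log^{7/2}n$ and hold at constant confidence. Neither rule is claimed to run in polynomial time. Utilities with unbounded slope are not covered. For weights made of two concave pieces, such as that of the trimmed mean, we prove only the upper bound.
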